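\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rf}{\par\medskip\noindent}

\begin{document}

\title{The exact error of the eigenvalue expansion \\ behind tests for the number of latent factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case error of the second-order expansion for the small eigenvalues of a perturbed positive semi-definite matrix of reduced rank. Fortin, Gagliardini and Scaillet (2022) bound that error, for small perturbations, by a cubic term times the fourth power of the dimension. We give attainable upper and lower bounds for the sum of any subset of the errors, valid for perturbations of any size. For the sum of all errors, we obtain the exact set of possible values given the spectra of the matrix and of the perturbation. The factor depending on the dimension disappears, and the best constant for a single eigenvalue in operator norm is $32/27$. We also find the exact worst case for a single eigenvalue when the matrix is indefinite. An application covers factor models with a growing time dimension and weak factors.
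\end{abstract}

\section{Introduction}

Inference on the number of latent factors usually rests on the eigenvalues of a sample variance-covariance matrix; see Bai and Ng (2002) and Onatski (2009) for large panels. For short panels, Fortin, Gagliardini and Scaillet (2022, henceforth FGS) build tests on the small eigenvalues of a matrix $A+\Psi$, where $A$ has reduced rank and $\Psi$ is an estimation error. Their Theorem 1 approximates these eigenvalues to second order in $\Psi$. For matrices of dimension $K$, its cubic remainder carries a factor $K^4$, and the admissible size of $\Psi$ shrinks like $K^{-3/2}$. Both features matter when $K$ is large or the factors are weak. We ask how large the remainder can really be.

Two strands of perturbation theory bear on this question. The first develops local expansions, for which Kato (1995) is the standard reference. Bravyi, DiVincenzo and Loss (2011) and Dusson, Sigal and Stamm (2021) give rigorous treatments of multiple eigenvalues, and Moon and Weidner (2015) expand sums of small eigenvalues in panel regressions. Carlsson (2018, Corollary 4.2) proves the same expansion as FGS, with an unspecified constant and neighborhood. Stankewitz and Wahl (2026) obtain perturbation series for multiple eigenvalues under a relative smallness condition. Local estimates that do not depend on the dimension are familiar in this strand. For instance, Sakuma and Valeau (2026, Lemma 4.4) state a cubic bound with an unspecified universal constant for a simple eigenvalue, when the perturbation is at most a quarter of the spectral gap.

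The second strand seeks sharp inequalities that hold for perturbations of any size, in the tradition of the Lidskii--Wielandt theorem (Wielandt (1955)). Li and Li (2005) give a sharp bound on the change of each eigenvalue when the off-diagonal blocks of a symmetric matrix are dropped. Zhang and Li (2026) extend it to all unitarily invariant norms by majorizing the positive and negative changes separately. In our setting, these results concern the first-order approximation, whose error is quadratic.

This paper gives a result of the second kind for the second-order expansion. We show that the worst case in any dimension is a direct sum of $2\times2$ problems. The $i$th problem pairs the $i$th smallest non-zero eigenvalue of $A$ with the $i$th largest and $i$th smallest eigenvalues of $\Psi$. This yields attainable bounds for partial sums of remainders, and the exact range of their total for each pair of spectra. To our knowledge, neither these bounds nor the optimal constant for a single eigenvalue were known.

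The proofs borrow several tools. The spectral spread is due to Knyazev and Argentati (2010); see also Massey, Stojanoff and Z\'arate (2021). The splitting of a pair of subspaces into planes, and the rotations in those planes, are as in Davis and Kahan (1970). The link between eigenvalue sums and Schubert varieties comes from Hersch and Zwahlen (1962) and Helmke and Rosenthal (1995). We use it in a homotopy-invariant form, in the spirit of Lusternik--Schnirelmann theory. The indefinite case uses the Birman--Schwinger counting principle and a variant of the arithmetic-geometric mean inequality of Bhatia and Kittaneh (1990).

Section 2 states the approximation problem and its origin in factor models. Section 3 gives the exact bounds. Section 4 applies them to the test statistics, and Section 5 concludes. Proofs are in the Appendix.

\section{An eigenvalue approximation problem}

We write $\delta_j(\cdot)$ for the $j$th largest eigenvalue, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\op}$ for the operator norm. Let $A=UDU'$ be a real symmetric $K\times K$ matrix of rank $k$, with $1\le k<K$, $U'U=I_k$ and $D=\diag(d_1,\dots,d_k)$. Put $m=K-k$, and let the columns of the $K\times m$ matrix $Q$ be an orthonormal basis of the null space of $A$. Except in Section 3.3, $A$ is positive semi-definite, and we order its non-zero eigenvalues \emph{increasingly}:
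\[
0<d_1\le d_2\le\dots\le d_k .
\]
For a real symmetric matrix $\Psi$, let $\hat A=A+\Psi$. The second-order approximation and its remainders are
\begin{equation}\label{eq:H}
H=Q'\Psi Q-Q'\Psi UD^{-1}U'\Psi Q,\qquad
r_j=\delta_{k+j}(\hat A)-\delta_j(H),
\end{equation}
for $j=1,\dots,m$. Theorem 1 of FGS states that, for a universal constant $C$,
\begin{equation}\label{eq:FGS}
|r_j|\le CK^4\|D^{-1}\|^2\|\Psi\|^3
\quad\text{if}\quad
\|\Psi\|\le\frac{1}{3\|D^{-1}\|(K+1)^{3/2}} .
\end{equation}

FGS apply (\ref{eq:FGS}) to the model $y_i=F\beta_i+\varepsilon_i$, $i=1,\dots,n$, where $y_i$ holds the returns of asset $i$ at $T$ dates and $F$ is the $T\times k$ matrix of factor values. With $K$ instruments $z_i$, they form $\hat\xi_t=n^{-1}\sum_iz_iy_{i,t}$ and $\hat V_\xi=T^{-1}\sum_t\hat\xi_t\hat\xi_t'$. With spherical errors, they form $\hat V_y=n^{-1}\sum_iy_iy_i'$. Two of their statistics are
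\[
\mathscr T(k)=\sum_{j=k+1}^K\delta_j(\hat V_\xi),\qquad
\mathscr S(k)=\delta_{k+1}(\hat V_y)-\delta_T(\hat V_y).
\]
In each case, $A$ is the value that the sample matrix would take if all $\varepsilon_i$ were zero. The approximation error is $\sum_jr_j$ for the first statistic and $r_1-r_m$ for the second. Hence we need to control sums of remainders as well as individual ones.

\section{Exact bounds on the remainder}

\subsection{Small eigenvalues of a positive semi-definite matrix}

Adding a multiple of the identity to $\Psi$ leaves every $r_j$ unchanged. We therefore measure $\Psi$ by its spectral spreads
\[
s_i=\delta_i(\Psi)-\delta_{K+1-i}(\Psi),\qquad 1\le i\le K/2 .
\]
They are non-negative and non-increasing in $i$, and $s_1\le\min\{2\|\Psi\|_{\op},\sqrt2\|\Psi\|\}$. For $x\ge0$, define
\begin{equation}\label{eq:omega}
\begin{gathered}
\varphi(a,x)=a(1-a)(x-a)^2-a^2(x-a),\\
\omega_\pm(x)=\max_{0\le a\le\min(1,x)}\{\pm\varphi(a,x)\},
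\end{gathered}
\end{equation}
and, for $p\le\min(k,m)$, put
\[
R_p^\pm=\sum_{i=1}^p d_i\,\omega_\pm\!\left(\frac{s_i}{d_i}\right).
\]

\begin{theorem}\label{th:main}
Let $A$ be a positive semi-definite $K\times K$ matrix of rank $k$.
\begin{itemize}
\item[(a)] For every symmetric $\Psi$ and every non-empty $J\subset\{1,\dots,m\}$,
\begin{equation}\label{eq:main}
-R_p^-\ \le\ \sum_{j\in J}r_j\ \le\ R_p^+,\qquad p=\min(|J|,k).
\end{equation}
\item[(b)] Fix $1\le\ell\le m$, let $p=\min(\ell,k)$, and prescribe any $s_1\ge\dots\ge s_p\ge0$. Each inequality in (\ref{eq:main}) is an equality for some $J$ of size $\ell$ and some $\Psi$ with these first $p$ spreads.
\item[(c)] Prescribe all $K$ eigenvalues of $\Psi$. As the eigenvectors of $\Psi$ vary, the set of values of $\sum_{j=1}^mr_j$ is exactly $[-R_p^-,R_p^+]$, with $p=\min(k,m)$.
\end{itemize}
\end{theorem}

There is no restriction on the size of $\Psi$. In particular, the $m$ smallest eigenvalues of $\hat A$ need not be separated from the others. The bounds have at most $k$ terms, however large $J$ is. Each $d_i$ enters at most once, so a single weak factor inflates a single term.

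By parts (b) and (c), the bounds cannot be improved without further information on $\Psi$. Estimates that use the position of $\Psi$ relative to the eigenvectors of $A$, as in Stankewitz and Wahl (2026), can be smaller for particular perturbations.

\subsection{Cubic bounds with optimal constants}

Lemma \ref{lem:omega} in the Appendix shows that
\begin{equation}\label{eq:cubic}
\omega_+(x)\le\frac{x^3}{6\sqrt3},\qquad \omega_-(x)\le\frac{4x^3}{27}.
\end{equation}
The first bound is asymptotically exact as $x\to0$, and the second is an equality at $x=3/2$.

\begin{corollary}\label{cor:cubic}
Let $A$ be positive semi-definite and let $\Psi$ be any symmetric matrix.
\begin{itemize}
\item[(a)] For every $j$,
\[
-\frac4{27}\,\frac{s_1^3}{d_1^2}\ \le\ r_j\ \le\ \frac1{6\sqrt3}\,\frac{s_1^3}{d_1^2}.
\]
Consequently,
\begin{equation}\label{eq:norms}
|r_j|\le\frac{32}{27}\,\frac{\|\Psi\|_{\op}^3}{d_1^2}
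\qquad\text{and}\qquad
|r_j|\le\frac{8\sqrt2}{27}\,\frac{\|\Psi\|^3}{d_1^2}.
\end{equation}
For each $A$, all four constants are the best that hold for all $\Psi$ and $j$.
\item[(b)] Let $\zeta\in\mathbb R^m$ have entries $s_i^3/d_i^2$ for $i\le\min(k,m)$, and zeros otherwise. For every norm $\mathcal N$ on $\mathbb R^m$ that is invariant under permutations and sign changes, $\mathcal N(r_1,\dots,r_m)\le\mathcal N(\zeta)/4$. In particular,
\begin{equation}\label{eq:l1}
\sum_{j=1}^m|r_j|\ \le\ \tfrac14\|D^{-1}\|^2s_1^3\ \le\ 2\|D^{-1}\|^2\|\Psi\|_{\op}^3 .
\end{equation}
\end{itemize}
\end{corollary}

Since $d_1^{-2}\le\|D^{-1}\|^2$, the second bound in (\ref{eq:norms}) replaces $CK^4$ in (\ref{eq:FGS}) by $8\sqrt2/27<0.42$ and removes the condition on $\Psi$. Inequality (\ref{eq:l1}) controls the sum of all $m$ absolute errors, and does so with the operator norm of $\Psi$.

\subsection{Indefinite matrices}

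Now let $A$ have $k_+$ positive and $k-k_+$ negative eigenvalues. Its zero eigenvalues then occupy positions $k_++1,\dots,k_++m$.\footnote{FGS state their theorem for symmetric $A$, but the index $k+j$ presupposes $k_+=k$, as is the case in their applications.} After a shift, this setting covers any eigenvalue of any symmetric matrix that is not a multiple of the identity. Let $g=\min_i|d_i|$ and
\[
\omega_0(x)=\max_{0\le a\le\min(1,x)}\left\{a^2(x-a)+\tfrac14a^3(x-a)^2\right\}.
\]

\begin{theorem}\label{th:indef}
Let $A$ be symmetric of rank $k$, let $\Psi$ be any symmetric matrix, and define $H$ by (\ref{eq:H}). For $j=1,\dots,m$,
\begin{equation}\label{eq:indef}
\bigl|\delta_{k_++j}(\hat A)-\delta_j(H)\bigr|
\ \le\ g\,\omega_0\!\left(\frac{s_1}{g}\right)
\ \le\ \frac{35+13\sqrt{13}}{486}\,\frac{s_1^3}{g^2}.
\end{equation}
For every $g>0$ and $s_1\ge0$, the first inequality is attained with $K=3$. The second is an equality when $s_1/g=\sqrt{13}-2$.
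\end{theorem}

Thus, allowing eigenvalues on both sides of zero raises the optimal constant from $4/27\approx0.148$ to about $0.168$.

\section{Test statistics, longer panels and weak factors}

Theorem \ref{th:main} applies to every realization of the sample. With $H$ computed from $\hat V_\xi$ and from $\hat V_y$, respectively, and $p=\min(k,m)$, it gives
\[
-R_p^-\le\mathscr T(k)-\Tr H\le R_p^+,\qquad
\bigl|\mathscr S(k)-\delta_1(H)+\delta_m(H)\bigr|\le R_1^++R_1^- .
\]
No event has to be excluded, so we can also take expectations. We illustrate this for $\hat V_y$, for which the matrix dimension is $T$.

\begin{assumption}\label{ass:err}
The matrix $F$ and the loadings $\beta_i$ are non-random, and $A=F(n^{-1}\sum_i\beta_i\beta_i')F'$ has rank $k$, with $k<T\le n$. The $\varepsilon_i$ are independent, with mean zero and variance $\sigma_i^2I_T$. For a constant $\bar c>0$, we have $E[\exp\{(v'\varepsilon_i)^2/\bar c\}]\le2$ for all $i$ and all unit vectors $v$.
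\end{assumption}

\begin{proposition}\label{prop:panel}
Under Assumption \ref{ass:err}, define $H$ by (\ref{eq:H}) with $\Psi=\hat V_y-A$. For a constant $C$ that depends only on $\bar c$,
\[
E\left[\sum_{j=1}^{T-k}\bigl|\delta_{k+j}(\hat V_y)-\delta_j(H)\bigr|\right]
\le C\,\|D^{-1}\|^2\left(\frac{(1+d_k)T}{n}\right)^{3/2}.
\]
\end{proposition}

Suppose that $k$ is fixed and all $d_i$ are of exact order $Tn^{-\kappa}$. In the terminology of FGS, the factors are strong for $\kappa=0$ and weak for $\kappa=1/2$. After multiplication by $\sqrt n$, the scaling of $\mathscr S(k)$, the bound is of order
\[
n^{2\kappa-1}T^{-1/2}+Tn^{\kappa/2-1}.
\]
With strong factors it vanishes whenever $T=o(n)$. With weak factors it vanishes when $T\to\infty$ and $T=o(n^{3/4})$.

For comparison, with i.i.d.\ standard Gaussian errors the centered perturbation has Frobenius norm of order $T/\sqrt n$. On the same scale, the right-hand side of (\ref{eq:FGS}) is then of order $T^5n^{2\kappa-1}$. It requires $T=o(n^{1/5})$ with strong factors and does not vanish with weak ones. These rates concern the approximation error only. Critical values for growing $T$ also require the distribution of the eigenvalues of $H$, which we do not study.

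\section{Concluding remarks}

We have determined the worst-case error of the second-order expansion of small eigenvalues, for single eigenvalues and for sums of any size. It depends only on the non-zero eigenvalues of the unperturbed matrix and on the spectral spreads of the perturbation. Two questions remain open. For norms that combine remainders of both signs, the best constant in Corollary \ref{cor:cubic}(b) lies between $4/27$ and $4/27+1/(6\sqrt3)$, and we do not know its value. For indefinite matrices, our exact result covers single eigenvalues only.

\section*{References}

\rf Bai, J., and Ng, S., 2002. Determining the number of factors in approximate factor models. Econometrica, 70, 191-221.

\rf Bhatia, R., 1997. Matrix Analysis. Springer.

\rf Bhatia, R., and Kittaneh, F., 1990. On the singular values of a product of operators. SIAM Journal on Matrix Analysis and Applications, 11, 272-277.

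\rf Bravyi, S., DiVincenzo, D., and Loss, D., 2011. Schrieffer--Wolff transformation for quantum many-body systems. Annals of Physics, 326, 2793-2826.

\rf Carlsson, M., 2018. Perturbation theory for the spectral decomposition of Hermitian matrices. arXiv:1809.09480.

\rf Davis, C., and Kahan, W., 1970. The rotation of eigenvectors by a perturbation. III. SIAM Journal on Numerical Analysis, 7, 1-46.

\rf Dusson, G., Sigal, I., and Stamm, B., 2021. The Feshbach--Schur map and perturbation theory. arXiv:2105.02058.

\rf Fortin, A.-P., Gagliardini, P., and Scaillet, O., 2022. Eigenvalue tests for the number of latent factors in short panels. arXiv:2210.16042.

\rf Fulton, W., 1997. Young Tableaux. Cambridge University Press.

\rf Helmke, U., and Rosenthal, J., 1995. Eigenvalue inequalities and Schubert calculus. Mathematische Nachrichten, 171, 207-225.

\rf Hersch, J., and Zwahlen, B., 1962. \'Evaluations par d\'efaut pour une somme quelconque de valeurs propres $\gamma_k$ d'un op\'erateur $C=A+B$ \`a l'aide de valeurs propres $\alpha_i$ de $A$ et $\beta_j$ de $B$. Comptes Rendus de l'Acad\'emie des Sciences, 254, 1559-1561.

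\rf Kato, T., 1995. Perturbation Theory for Linear Operators. Springer.

\rf Knyazev, A., and Argentati, M., 2010. Rayleigh--Ritz majorization error bounds with applications to FEM. SIAM Journal on Matrix Analysis and Applications, 31, 1521-1537.

\rf Li, C.-K., and Li, R.-C., 2005. A note on eigenvalues of perturbed Hermitian matrices. Linear Algebra and its Applications, 395, 183-190.

\rf Massey, P., Stojanoff, D., and Z\'arate, S., 2021. The spectral spread of Hermitian matrices. Linear Algebra and its Applications, 616, 19-44.

\rf Moon, H.R., and Weidner, M., 2015. Linear regression for panel with unknown number of factors as interactive fixed effects. Econometrica, 83, 1543-1579.

\rf Onatski, A., 2009. Testing hypotheses about the number of factors in large factor models. Econometrica, 77, 1447-1479.

\rf Sakuma, N., and Valeau, J.-L., 2026. Fluctuations of sample eigenvalues in a spiked covariance model with Haar-rotated spikes: a transition at $p^2\asymp n$. arXiv:2611.16739.

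\rf Sion, M., 1958. On general minimax theorems. Pacific Journal of Mathematics, 8, 171-176.

\rf Stankewitz, B., and Wahl, M., 2026. Higher-order spectral perturbation expansions II: Kernel matrices and manifold learning. arXiv:2606.16373.

\rf Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

\rf Wielandt, H., 1955. An extremum property of sums of eigenvalues. Proceedings of the American Mathematical Society, 6, 106-110.

\rf Zhang, L.-H., and Li, R.-C., 2026. A sharp unitarily invariant norm bound for the off-diagonal block perturbation of a Hermitian matrix. arXiv:2608.29009.

\section*{Appendix: Proofs}
\setcounter{equation}{0}\def\theequation{A.\arabic{equation}}

We work in the basis $[U:Q]$, so that
\[
A=\begin{pmatrix}D&0\\0&0\end{pmatrix},\qquad
\Psi=\begin{pmatrix}\Psi_{11}&\Psi_{12}\\\Psi_{12}'&\Psi_{22}\end{pmatrix},\qquad
H=\Psi_{22}-\Psi_{12}'D^{-1}\Psi_{12}.
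\]
We let these matrices act on complex vectors. A star denotes the conjugate transpose, $\preceq$ is the positive semi-definite order, and $\Tr_LM$ is the trace of the compression of $M$ to a subspace $L$. For the theorems of Weyl, Courant--Fischer and Ky Fan, see Bhatia (1997).

\subsection*{A.1 The two-dimensional problem}

\begin{lemma}\label{lem:two}
Let $d>0$, and let $\left(\begin{smallmatrix}e&b\\\bar b&c\end{smallmatrix}\right)$ be a Hermitian matrix whose eigenvalues differ by $s\ge0$. Then
\[
\rho:=\delta_2\begin{pmatrix}d+e&b\\\bar b&c\end{pmatrix}-c+\frac{|b|^2}{d}
\ \in\ \bigl[-d\,\omega_-(s/d),\ d\,\omega_+(s/d)\bigr].
\]
Real symmetric matrices with two prescribed eigenvalues at distance $s$ produce every value in this interval.
\end{lemma}

\begin{proof}
By scaling and shifting, take $d=1$ and eigenvalues $0$ and $x=s/d$. Then $e=x-c$ and $|b|^2=ec$, and every $c\in[0,x]$ occurs with real $b$. The matrix in the definition of $\rho$ has trace $1+x$ and determinant $c$. So its smaller eigenvalue $a$ satisfies $a\le(1+x)/2$ and $c=a(1+x-a)$. As $c$ runs through $[0,x]$, $a$ runs through $[0,\min(1,x)]$. With $h=x-a$, we have $c=a(1+h)$ and $e=(1-a)h$. Hence
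\[
\rho=a-c+ec=a(1-a)h^2-a^2h=\varphi(a,x).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:omega}
The functions $\omega_\pm$ are continuous, non-negative, non-decreasing and convex on $[0,\infty)$, and they satisfy (\ref{eq:cubic}). Moreover, $\omega_\pm(x)/x^3\to1/(6\sqrt3)$ as $x\to0$, and $\omega_-(3/2)=1/2$.
\end{lemma}

\begin{proof}
Continuity is clear from (\ref{eq:omega}), and the choice $a=0$ gives non-negativity. With $h=x-a$,
\[
\varphi(a,x)=ah(h-a)-a^2h^2,\qquad ah(h-a)=\tfrac14\{x^2-(h-a)^2\}(h-a).
\]
Over $a\in[0,x]$, the last expression has extreme values $\pm x^3/(6\sqrt3)$, while $0\le a^2h^2\le x^4/16$. This gives the bound on $\omega_+$ and the two limits. For $0\le a\le\min(1,x)$, we have $-\varphi(a,x)\le a^2h\le4x^3/27$, with equality at $a=1$, $x=3/2$.

For convexity, we first show that near each $x_0>0$ there is a smooth convex minorant of $\omega_\pm$ that agrees with it at $x_0$. If $\omega_\pm(x_0)=0$, take the zero function. Otherwise a maximizer $a_0$ in (\ref{eq:omega}) lies in $(0,x_0)$. For $\omega_+$, take $x\mapsto\varphi(a_0,x)$. For $\omega_-$ with $a_0=1$, take $-\varphi(1,x)=x-1$. For $\omega_-$ with $a_0<1$, put $h_0=x_0-a_0$ and take
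\[
-\varphi(x-h_0,x)=h_0(1+h_0)(x-h_0)^2-h_0^2(x-h_0).
\]
In each case the value of $a$ is admissible for $x$ near $x_0$. The tangent at $x_0$ is then a local affine minorant that agrees with $\omega_\pm$ at $x_0$.

Suppose $\omega_\pm$ exceeded one of its chords. Let $x_0$ be the leftmost point where the excess is maximal; it is interior to the interval. The local affine minorant at $x_0$ must be parallel to the chord. So the excess is also maximal slightly to the left of $x_0$, a contradiction. Finally, a non-negative convex function that vanishes at zero is non-decreasing.
\end{proof}

The upper bound in Theorem \ref{th:main} needs a trial vector that depends only on the ratio $|b|/d$, and does so continuously. The next lemma shows that this restriction costs nothing in the worst case.

\begin{lemma}\label{lem:angle}
For each $\bar\eta\ge0$, there is a continuous function $\theta:[0,\infty)\to[0,\pi/2]$ with $\theta(0)=0$ such that, for all $\chi\ge0$ and $|\eta|\le\bar\eta$,
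\[
(1+\eta)\sin^2\theta(\chi)-2\chi\sin\theta(\chi)\cos\theta(\chi)+\chi^2
\le\omega_+\Bigl(\sqrt{\eta^2+4\chi^2}\Bigr).
\]
\end{lemma}

\begin{proof}
For $t\in[0,1]$, let
\[
f(t,\eta,\chi)=(1+\eta)t-2\chi\sqrt{t(1-t)}+\chi^2-\omega_+\Bigl(\sqrt{\eta^2+4\chi^2}\Bigr),
\]
and $\bar f(t,\chi)=\max_{|\eta|\le\bar\eta}f(t,\eta,\chi)$. The minimum over $t$ of the first two terms of $f$ is the smaller eigenvalue of $\left(\begin{smallmatrix}1+\eta&-\chi\\-\chi&0\end{smallmatrix}\right)$. By Lemma \ref{lem:two}, $\min_tf\le0$ for all $\eta$ and $\chi$.

The function $f$ is continuous and convex in $t$. It is concave in $\eta$, because $\omega_+$ is convex and non-decreasing. The minimax theorem on compact intervals (Sion (1958)) gives $\min_t\bar f=\max_\eta\min_tf\le0$.

For $\chi>0$, the function $\bar f(\cdot,\chi)$ is the sum of a convex function and the strictly convex function $-2\chi\sqrt{t(1-t)}$. So it has a unique minimizer $t(\chi)$. For $\chi=0$, we have $\bar f(0,0)=0$ and $\bar f(t,0)\ge f(t,0,0)=t$, so the unique minimizer is $t(0)=0$. Since $\bar f$ is continuous and $[0,1]$ is compact, uniqueness implies that $t(\chi)$ is continuous. Take $\theta(\chi)=\arcsin\sqrt{t(\chi)}$.
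\end{proof}

\subsection*{A.2 From planes to sums of eigenvalues}

Let $\nu\le\min(k,m)$, and let $u_1,\dots,u_\nu\in\mathbb C^k$ and $q_1,\dots,q_\nu\in\mathbb C^m$ be two orthonormal families. The planes $\mathcal P_i=\spn\{(u_i,0),(0,q_i)\}$ are mutually orthogonal. Write
\begin{equation}\label{eq:entries}
\tilde d_i=u_i^*Du_i,\quad e_i=u_i^*\Psi_{11}u_i,\quad b_i=u_i^*\Psi_{12}q_i,\quad c_i=q_i^*\Psi_{22}q_i .
\end{equation}
The eigenvalues of the compression of $\Psi$ to $\mathcal P_i$ differ by $\tilde s_i=\{(e_i-c_i)^2+4|b_i|^2\}^{1/2}$.

\begin{lemma}\label{lem:sum}
If $\nu\le p\le\min(k,m)$, then $\sum_{i=1}^\nu\tilde d_i\,\omega_\pm(\tilde s_i/\tilde d_i)\le R_p^\pm$.
\end{lemma}

\begin{proof}
Let $I\subset\{1,\dots,\nu\}$. Apply Ky Fan's extremal principle to the upper eigenvectors of the compressions of $\Psi$ to the planes $\mathcal P_i$, $i\in I$, then to their lower eigenvectors, and then to the $u_i$. This gives
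\[
\sum_{i\in I}\tilde s_i\le\sum_{i=1}^{|I|}s_i,\qquad
\sum_{i\in I}\tilde d_i\ge\sum_{i=1}^{|I|}d_i .
\]
For $\tau\ge0$, the choice $I=\{i:\tilde s_i>\tau\tilde d_i\}$ yields
\begin{equation}\label{eq:hinge}
\sum_{i=1}^\nu(\tilde s_i-\tau\tilde d_i)_+\le\sum_{i=1}^p(s_i-\tau d_i)_+ .
\end{equation}
By Lemma \ref{lem:omega}, $\omega_\pm$ is convex, and its value and right derivative at zero vanish. Hence $d\,\omega_\pm(s/d)=\int_0^\infty(s-\tau d)_+\,\omega_\pm''(\mathrm d\tau)$, where $\omega_\pm''$ is a non-negative measure. Integrate (\ref{eq:hinge}) against this measure.
\end{proof}

Let $\Gr_\ell(V)$ be the Grassmannian of $\ell$-dimensional subspaces of $V$, and let $\lambda_j(\cdot)$ denote the $j$th \emph{smallest} eigenvalue.

\begin{lemma}\label{lem:transfer}
Let $M_0$ and $M_1$ be Hermitian operators on finite-dimensional complex spaces $V_0$ and $V_1$, with $\ell\le m=\dim V_0\le\dim V_1$. Let $\Phi:\Gr_\ell(V_0)\to\Gr_\ell(V_1)$ be continuous and homotopic to the map induced by an injective linear map. Suppose that $\Tr_{\Phi(N)}M_1\le\Tr_NM_0+R$ for all $N$. Then, for all $j_1<\dots<j_\ell\le m$,
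\[
\sum_{i=1}^\ell\lambda_{j_i}(M_1)\le\sum_{i=1}^\ell\lambda_{j_i}(M_0)+R .
\]
\end{lemma}

\begin{proof}
Let $w_1,w_2,\dots$ be an orthonormal eigenbasis of $M_1$, ordered by increasing eigenvalue. Identify $V_0$ isometrically with $\spn(w_1,\dots,w_m)$ so that $M_0w_j=\lambda_j(M_0)w_j$. The injective complex linear maps from $V_0$ to $V_1$ form a path-connected set, so $\Phi$ is homotopic to the inclusion. In $\Gr_\ell(V_1)$, consider
\begin{align*}
\Omega&=\{L:\ \dim(L\cap\spn(w_j:j\le j_i))\ge i\ \text{ for all }i\},\\
\Omega^\vee&=\{L:\ \dim(L\cap\spn(w_j:j\ge j_i))\ge\ell-i+1\ \text{ for all }i\}.
\end{align*}
Since $j_\ell\le m$, we have $\Omega\subset\Gr_\ell(V_0)$.

The duality theorem of Schubert calculus states that the varieties $\Omega$ and $\Omega^\vee$ have complementary dimensions, and that their homology classes have intersection number one (Fulton (1997), Section 9.4 and Appendix B). By homotopy invariance, $\Phi$ sends the fundamental class of $\Omega$ to the homology class of $\Omega$. Classes carried by disjoint compact sets have intersection number zero. Hence there is $N\in\Omega$ with $\Phi(N)\in\Omega^\vee$.

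By the Courant--Fischer theorem, the $i$th smallest eigenvalue of the compression of $M_0$ to $N$ is at most $\lambda_{j_i}(M_0)$. Likewise, that of the compression of $M_1$ to $\Phi(N)$ is at least $\lambda_{j_i}(M_1)$. Sum over $i$ and use the hypothesis.
\end{proof}

\subsection*{A.3 Proof of Theorem \ref{th:main}}

Let $\ell=|J|$ and $p=\min(\ell,k)$. Note that $r_{m+1-j}=\lambda_j(\hat A)-\lambda_j(H)$ for $j\le m$.

Both inequalities in part (a) use the following construction. Take a $k\times m$ matrix $X$ and $N\in\Gr_\ell(\mathbb C^m)$. The singular value decomposition of the restriction of $X$ to $N$ gives an integer $\nu\le p$, an orthonormal basis $q_1,\dots,q_\ell$ of $N$, and orthonormal vectors $u_1,\dots,u_\nu$ such that
\begin{equation}\label{eq:svd}
Xq_i=\chi_iu_i\ \text{ with }\chi_i>0\quad(i\le\nu),\qquad Xq_i=0\quad(i>\nu).
\end{equation}
We use the notation (\ref{eq:entries}) for these vectors, with $c_i$ defined for all $i\le\ell$.

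\medskip\noindent\textit{i) Lower bound in part (a).}
Let $\mathcal V\subset\mathbb C^K$ be spanned by real orthonormal eigenvectors for the $m$ smallest eigenvalues of $\hat A$. We may assume that the projection of $\mathcal V$ on the last $m$ coordinates is injective. Indeed, this holds for $O\mathcal V$ with suitable orthogonal matrices $O$ arbitrarily close to $I_K$. We can replace $\Psi$ by $O\hat AO'-A$ and pass to the limit, since all terms in (\ref{eq:main}) are continuous in $\Psi$. Thus $\mathcal V=\{(Xq,q):q\in\mathbb C^m\}$ for some matrix $X$.

Let $L\in\Gr_\ell(\mathcal V)$ have projection $N$, and apply (\ref{eq:svd}). The vectors $(Xq_i,q_i)$ form an orthogonal basis of $L$. For $i\le\nu$, the $i$th vector lies in $\mathcal P_i$, so its Rayleigh quotient is at least the smaller eigenvalue of the compression of $\hat A$ to $\mathcal P_i$. For $i>\nu$, its Rayleigh quotient is $c_i$. Lemmas \ref{lem:two} and \ref{lem:sum} give
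\[
\Tr_L\hat A\ \ge\ \sum_{i=1}^\ell c_i-\sum_{i=1}^\nu\frac{|b_i|^2}{\tilde d_i}-R_p^- .
\]
By the Cauchy--Schwarz inequality, $|b_i|^2\le\tilde d_i\,q_i^*\Psi_{12}'D^{-1}\Psi_{12}q_i$. Since $\Psi_{12}'D^{-1}\Psi_{12}\succeq0$, it follows that $\Tr_NH\le\Tr_L\hat A+R_p^-$. The map $L\mapsto N$ is induced by a linear isomorphism. Lemma \ref{lem:transfer}, with $M_0=\hat A|_{\mathcal V}$ and $M_1=H$, yields $\sum_{j\in J}r_j\ge-R_p^-$.

\medskip\noindent\textit{ii) Upper bound in part (a).}
Now take $X=-D^{-1}\Psi_{12}$, so that $H=\Psi_{22}-X'DX$. For $N\in\Gr_\ell(\mathbb C^m)$, (\ref{eq:svd}) gives
\[
b_i=-\chi_i\tilde d_i\ \text{ and }\ q_i^*Hq_i=c_i-\chi_i^2\tilde d_i\quad(i\le\nu),\qquad q_i^*Hq_i=c_i\quad(i>\nu).
\]
Let $\theta$ be the function of Lemma \ref{lem:angle} for $\bar\eta=s_1/d_1$, and put $\theta_i=\theta(\chi_i)$. For $\tau\in[0,1]$, define the orthonormal vectors
\[
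v_i(\tau)=\bigl(\sin(\tau\theta_i)u_i,\ \cos(\tau\theta_i)q_i\bigr)\quad(i\le\nu),\qquad v_i(\tau)=(0,q_i)\quad(i>\nu),
\]
and let $\Phi_\tau(N)$ be their span.

We check that $\Phi_\tau(N)$ is well defined and continuous in $(\tau,N)$. Let $P_N$ be the orthogonal projector on $N$, extend $\theta$ to an odd continuous function on $\mathbb R$, and set
\[
Y_N=\begin{pmatrix}0&XP_N\\P_NX'&0\end{pmatrix},\qquad
W_{\tau,N}=\cos\bigl(\tau\theta(Y_N)\bigr)+\sin\bigl(\tau\theta(Y_N)\bigr).
\]
The Hermitian matrix $Y_N$ acts on $\mathcal P_i$ as $\chi_i\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ for $i\le\nu$, and it annihilates $(0,q_i)$ for $i>\nu$. Hence $W_{\tau,N}(0,q_i)=v_i(\tau)$ for all $i$. The orthogonal projector on $\Phi_\tau(N)$ is therefore $W_{\tau,N}\diag(0,P_N)W_{\tau,N}^*$. It does not depend on the choice of singular vectors, and it is continuous in $(\tau,N)$ by continuity of the functional calculus. So $\Phi_1$ is homotopic to $\Phi_0$, which is induced by $q\mapsto(0,q)$.

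For $i\le\nu$, put $\eta_i=(e_i-c_i)/\tilde d_i$. Then $|\eta_i|\le\bar\eta$ and $\eta_i^2+4\chi_i^2=(\tilde s_i/\tilde d_i)^2$. By Lemma \ref{lem:angle},
\begin{align*}
v_i(1)^*\hat Av_i(1)-q_i^*Hq_i
&=\tilde d_i\bigl\{(1+\eta_i)\sin^2\theta_i-2\chi_i\sin\theta_i\cos\theta_i+\chi_i^2\bigr\}\\
&\le\tilde d_i\,\omega_+(\tilde s_i/\tilde d_i).
\end{align*}
For $i>\nu$, the left-hand side is zero. Lemma \ref{lem:sum} gives $\Tr_{\Phi_1(N)}\hat A\le\Tr_NH+R_p^+$. Lemma \ref{lem:transfer}, with $M_0=H$ and $M_1=\hat A$, yields $\sum_{j\in J}r_j\le R_p^+$.

\medskip\noindent\textit{iii) Part (b).}
For $i\le p$, let $\Psi$ act on the plane spanned by the $i$th columns of $U$ and $Q$ as a real symmetric block with eigenvalues $0$ and $-s_i$. Let it vanish on the orthogonal complement of these planes. Since $2p\le K$, its first $p$ spreads are $s_1,\dots,s_p$.

The $i$th block of $\hat A$ has eigenvalues $\mu_i^-\le0\le\mu_i^+$. The other eigenvalues of $\hat A$ are $d_{p+1},\dots,d_k$ and $m-p$ zeros. The matrix $H$ is diagonal, with $p$ non-positive entries from the blocks and $m-p$ zeros. For $J=\{m-\ell+1,\dots,m\}$, it follows that $\sum_{j\in J}r_j=\sum_{i=1}^p\rho_i$, where $\rho_i$ is the quantity of Lemma \ref{lem:two} for block $i$. By that lemma, we can place all $\rho_i$ at the upper ends of their intervals, or all at the lower ends.

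\medskip\noindent\textit{iv) Part (c).}
Let $\psi_1\ge\dots\ge\psi_K$ be the prescribed eigenvalues and $p=\min(k,m)$. Use the same planes, and give block $i$ of $\Psi$ the eigenvalues $\psi_i$ and $\psi_{K+1-i}$. Place $\psi_{p+1},\dots,\psi_{K-p}$ on the remaining diagonal positions. By Weyl's inequalities, the eigenvalues of block $i$ of $\hat A$ satisfy
\[
\mu_i^-\le\min(\psi_i,\ d_i+\psi_{K+1-i}),\qquad
\mu_i^+\ge\max(\psi_i,\ d_i+\psi_{K+1-i}).
\]
As $\psi_i$ is non-increasing and $d_i+\psi_{K+1-i}$ is non-decreasing in $i$, we get $\mu_i^-\le\mu_j^+$ for all $i,j\le p$.

If $m>k$, the $m-k$ remaining eigenvalues of $\hat A$ are at most $\psi_p$, hence at most every $\mu_j^+$. If $k>m$, the $k-m$ remaining eigenvalues are at least $d_p+\psi_{K+1-p}$, hence at least every $\mu_i^-$. So the $m$ smallest eigenvalues of $\hat A$ are the $\mu_i^-$ together with, when $m>k$, the remaining diagonal entries. The latter also appear on the diagonal of $H$. Therefore $\sum_{j=1}^mr_j=\sum_{i=1}^p\rho_i$. By Lemma \ref{lem:two}, this sum takes every value in $[-R_p^-,R_p^+]$. Part (a) excludes all other values. \qed

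\subsection*{A.4 Proof of Corollary \ref{cor:cubic}}

The inequalities in part (a) follow from (\ref{eq:main}) with $|J|=1$, from (\ref{eq:cubic}), and from $s_1\le\min\{2\|\Psi\|_{\op},\sqrt2\|\Psi\|\}$. Theorem \ref{th:main}(b) with $s_1\to0$ shows that $1/(6\sqrt3)$ is optimal. For the other constants, let $U_1$ and $Q_1$ be the first columns of $U$ and $Q$, and take $\Psi=\frac34d_1(Q_1Q_1'-U_1U_1')$. Then $\delta_{k+1}(\hat A)=d_1/4$ and $\delta_1(H)=3d_1/4$. So $r_1=-d_1/2$, which is equality in the three other bounds.

For part (b), split any set $J$ according to the sign of $r_j$. With $p=\min(|J|,k)$, Theorem \ref{th:main}(a) gives
\[
\sum_{j\in J}|r_j|\le R_p^++R_p^-\le\Bigl(\frac1{6\sqrt3}+\frac4{27}\Bigr)\sum_{i=1}^{|J|}\zeta_i\le\frac14\sum_{i=1}^{|J|}\zeta_i .
\]
The claim follows from Ky Fan's dominance theorem. \qed

\subsection*{A.5 Proof of Theorem \ref{th:indef}}

Replacing $(A,\Psi)$ by $(-A,-\Psi)$ and $j$ by $m+1-j$ changes the sign of the difference in (\ref{eq:indef}). So it suffices to bound $\delta_j(H)-\mu$ from above, where $\mu=\delta_{k_++j}(\hat A)$. By scaling and shifting, assume $g=1$ and $0\preceq\Psi\preceq xI$, with $x=s_1/g$. Weyl's inequalities give $0\le\mu\le x$. Put
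\[
G_1=U'\Psi^{1/2},\quad G_2=Q'\Psi^{1/2},\quad P=G_2'G_2,\quad Z=I-G_1'D^{-1}G_1 .
\]
Then $H=G_2ZG_2'$, $G_2G_2'=\Psi_{22}$ and $G_1'G_1+P=\Psi\preceq xI$.

We first show that, for $a>0$ and real $\gamma$,
\begin{equation}\label{eq:amgm}
\delta_j(P/a+Z)\le2\gamma\quad\Longrightarrow\quad\delta_j(H)\le a\gamma^2 .
\end{equation}
The premise gives $Z\preceq2\gamma I-P/a+B$ for some $B\succeq0$ of rank at most $j-1$. Hence
\[
H\preceq2\gamma\Psi_{22}-\Psi_{22}^2/a+G_2BG_2'\preceq a\gamma^2I+G_2BG_2',
\]
and (\ref{eq:amgm}) follows because $G_2BG_2'$ has rank at most $j-1$.

\medskip\noindent\textit{i) The case $\mu\ge1$.}
Here $x\ge1$, and $P+Z\preceq I+P+G_1'G_1\preceq(1+x)I$. By (\ref{eq:amgm}) with $a=1$,
\[
\delta_j(H)-\mu\le\tfrac14(1+x)^2-1=(x-1)+\tfrac14(x-1)^2\le\omega_0(x).
\]

\medskip\noindent\textit{ii) The case $\mu<1$.}
Take $a\in(\mu,1)$, and let $\pi(\cdot)$ count positive eigenvalues. The matrix $A-aI$ is invertible, with $\pi(A-aI)=k_+$. Computing the inertia of $\left(\begin{smallmatrix}A-aI&\Psi^{1/2}\\\Psi^{1/2}&-I\end{smallmatrix}\right)$ through each of its two Schur complements gives
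\[
\pi(\hat A-aI)=k_++\pi(S),\qquad S=P/a-I-G_1'(D-aI)^{-1}G_1 .
\]
Since $a>\mu$, we have $\pi(\hat A-aI)\le k_++j-1$, and so $\delta_j(S)\le0$. For $|d|\ge1$,
\[
\frac1d+a-\frac{1-a^2}{d-a}=\frac{a(d^2-1)}{d(d-a)}\ge0 .
\]
Together with $G_1'G_1\preceq xI-P$, this yields
\begin{align*}
(1-a^2)S&\succeq(1-a^2)(P/a-I)-G_1'D^{-1}G_1-a(xI-P)\\
&=P/a+Z-\{2+a(x-a)\}I .
\end{align*}
So (\ref{eq:amgm}) applies with $\gamma=1+a(x-a)/2$, and
\[
\delta_j(H)\le a+a^2(x-a)+\tfrac14a^3(x-a)^2 .
\]
Letting $a\downarrow\mu$ gives $\delta_j(H)-\mu\le\omega_0(x)$.

\medskip\noindent\textit{iii) The constant.}
For $0<a\le\min(1,x)$ and $t=(x-a)/a$,
\[
\frac{a^2(x-a)+a^3(x-a)^2/4}{x^3}=\frac{t+a^2t^2/4}{(1+t)^3}\le\frac{t+t^2/4}{(1+t)^3}.
\]
The derivative of the last ratio has the sign of $4-6t-t^2$. Its maximum over $t\ge0$ is thus at $t=\sqrt{13}-3$, and equals $(35+13\sqrt{13})/486$. Equality holds throughout for $a=1$ and $x=\sqrt{13}-2$.

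\medskip\noindent\textit{iv) Attainment.}
The case $x=0$ is trivial. For $0\le a\le\min(1,x)$, put $h=x-a$ and $\gamma=1+ah/2$. Take $A=\diag(1,-1,0)$ and $\Psi=vv'$, where $v$ has non-negative entries with
\[
v_1^2=\tfrac14h(1-a)(2+a),\qquad v_2^2=\tfrac14h(1+a)(2-a),\qquad v_3^2=a\gamma .
\]
Then $s_1=v'v=x$ and $H=v_3^2(1-v_1^2+v_2^2)=a\gamma^2$. For $0<a<1$,
\[
1+v'(A-aI)^{-1}v=1+\tfrac14h(2+a)-\tfrac14h(2-a)-\gamma=0,
\]
so $a$ is an eigenvalue of $\hat A$. By interlacing, $\delta_1(\hat A)\ge1$ and $\delta_3(\hat A)\le0$. Hence $\delta_2(\hat A)=a$, and by continuity this also holds at the endpoints. Thus $H-\delta_2(\hat A)=a^2h+a^3h^2/4$, which equals $\omega_0(x)$ for a maximizing $a$. \qed

\subsection*{A.6 Proof of Proposition \ref{prop:panel}}

Below, $C$ denotes constants that depend only on $\bar c$. Let $\Psi_0=\Psi-(n^{-1}\sum_i\sigma_i^2)I_T$. Since $\Psi$ and $\Psi_0$ have the same spreads, (\ref{eq:l1}) gives $\sum_j|r_j|\le2\|D^{-1}\|^2\|\Psi_0\|_{\op}^3$. For a unit vector $v\in\mathbb R^T$,
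\[
v'\Psi_0v=\frac2n\sum_{i=1}^n(v'F\beta_i)(v'\varepsilon_i)+\frac1n\sum_{i=1}^n\bigl\{(v'\varepsilon_i)^2-\sigma_i^2\bigr\},
\]
where $n^{-1}\sum_i(v'F\beta_i)^2=v'Av\le d_k$. Apply Hoeffding's inequality for sub-Gaussian variables to the first sum, and Bernstein's inequality for sub-exponential variables to the second (Vershynin (2018), Theorems 2.6.3 and 2.8.1). For every $z>0$, with probability at least $1-4e^{-z}$,
\[
|v'\Psi_0v|\le C\Bigl\{\sqrt{(1+d_k)z/n}+z/n\Bigr\}.
\]
The unit sphere has a $1/4$-net with at most $9^T$ points, and $\|\Psi_0\|_{\op}$ is at most twice the maximum of $|v'\Psi_0v|$ over this net. Take $z=T\log9+u$ with $u>0$. By a union bound, with probability at least $1-4e^{-u}$,
\[
\|\Psi_0\|_{\op}\le C\Bigl\{\sqrt{(1+d_k)(T+u)/n}+(T+u)/n\Bigr\}.
\]
Integrating this tail bound and using $T\le n$ gives $E[\|\Psi_0\|_{\op}^3]\le C\{(1+d_k)T/n\}^{3/2}$, which proves the proposition. \qed

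\end{document}
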